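# The VC dimension of polynomial bands and min–max classes of degree at least four

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the $N$-dimensional space of polynomials of degree at most $D\ge4$ in $\omega$ blocks of $k$ variables, each block ranging over a ball or a cube. For fixed $\omega$, we show that the translates of the set of polynomials with nonnegative min–max value form a class of VC dimension of order $Nk^\omega\log_2D$. The $m$-fold product of this class has VC dimension of order $mN(k^\omega\log_2D+\log_2m)$. Both formulas are asymptotically exact when $k$ and $D$ both tend to infinity. As special cases we obtain the order of the VC dimension of supremum-norm balls and of studentized trigonometric bands.

*Keywords and phrases:* Vapnik–Chervonenkis class, simultaneous band, quantifier alternation, product class, lower bound.

## 1. Introduction and main results

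A class $\mathcal C$ of subsets of $\mathcal X$ *shatters* a finite set $X\subset\mathcal X$ if every subset of $X$ equals $C\cap X$ for some $C\in\mathcal C$. The VC dimension $V(\mathcal C)$ is the supremum of the sizes of the shattered sets. We write $\boxtimes^m\mathcal C$ for the class of products $C_1\times\dots\times C_m$ with all $C_j\in\mathcal C$. Throughout, $\log$ has base 2.

Van der Vaart and Wellner ([12], Theorem 1.1) proved a bound for unions, intersections and products of VC classes, which implies

$$V(\boxtimes^m\mathcal C)\le 2.29\,m\,V(\mathcal C)\ln(3.93\,m).\tag{1.1}$$

They end by pointing to the lack of quantitative bounds for three larger families: the prediction regions of Olshen, Biden, Wyatt and Sutherland [10], the positivity sets of Stengle and Yukich [11], and the definable families of Laskowski [8]. These involve suprema, infima or quantifiers, and hence unions and intersections over a continuum. We determine how much such operations cost in the polynomial case.

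Let $\omega,k\ge1$ and $D\ge4$ be integers, and let $T\subset\mathbb R^k$ be the closed unit ball or the cube $[-1,1]^k$. Let $\mathcal P$ be the space of real polynomials of degree at most $D$ in $t=(t^1,\dots,t^\omega)\in(\mathbb R^k)^\omega$. Its dimension is $N=\binom{\omega k+D}{D}$. Put

$$\operatorname{val}(h)=\min_{t^1\in T}\ \max_{t^2\in T}\ \min_{t^3\in T}\cdots\ h(t^1,\dots,t^\omega),$$

$$C_g=\{f\in\mathcal P:\operatorname{val}(g-f)\ge0\},\qquad \mathcal C=\{C_g:g\in\mathcal P\}.$$

For $\omega=1$, the set $C_g$ is the one-sided band $\{f:f\le g\text{ on }T\}$. For $\omega=2$, its complement $\{f:\sup\inf(f-g)>0\}$ is a positivity set of the kind considered in [11]. For every $\omega$ the class is definable in the real field, and so is covered by [8].

There is an established method for upper bounds. Goldberg and Jerrum ([6], Theorem 2.2) treated quantifier-free polynomial formulas by means of Warren's theorem [13], and handled quantified formulas by first eliminating the quantifiers. See [1] for the complexity of elimination and [4] for a recent application. The closest recent work that we know of is [9]. It bounds the pseudo-dimension for formulas with several quantifier blocks in terms of products of the block sizes, and studies tightness for hyperparameter tuning. The following proposition belongs to this line of work. We prove it directly because we need its leading constant.

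**Proposition 1.1.** *Let $\mathcal D=\{D_a\}$ be a class of subsets of $\mathcal X$ indexed by a subset of $\mathbb R^p$, and let $q,\kappa\ge1$. Suppose that, for each $x$, whether $x\in D_a$ is determined by the truth values of $q$ inequalities $\operatorname{val}(h_{x,j}(a))\ge0$, where the $h_{x,j}:\mathbb R^p\to\mathcal P$ are polynomial maps of degree at most $\kappa$. Then*

$$V(\mathcal D)\le p(\lambda+\log\lambda+8),\qquad \lambda=(k+1)^\omega\log(12D)+\log(q\kappa).$$

As far as we know, earlier lower bounds for quantified polynomial formulas use formulas designed for the purpose and leave a constant factor undetermined. The class $\mathcal C$ consists of the translates of one given set, so one might expect it to be much smaller than the worst case. Our main result is that it attains the bound.

**Theorem 1.1.** *Let $D\ge4$ and $\Lambda=k^\omega\log D+\log m$.*

*(i) There is an absolute constant $C$ such that, for all $\omega,k,m\ge1$,*

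$$C^{-\omega}mN\Lambda\le V(\boxtimes^m\mathcal C)\le C^\omega mN\Lambda.$$

*(ii) If $\omega$ is fixed and $\min(k,D)\to\infty$, then, uniformly in $m\ge1$,*

$$V(\boxtimes^m\mathcal C)=(1+o(1))\,mN\Lambda.$$

**Corollary 1.1.** *Let $\omega=1$ and $D\ge4$, and let $\mathcal B$ be the class of all closed balls of $\mathcal P$ in the supremum norm on $T$. Then $V(\mathcal B)/(Nk\log D)$ lies between two positive absolute constants, and tends to $1$ as $\min(k,D)\to\infty$.*

For quartics, for instance, supremum-norm balls have VC dimension of order $N^{5/4}$, and the sup–inf class has VC dimension of order $N^{3/2}$. Euclidean balls in the same space have VC dimension $N+1$.

**Proof of Proposition 1.1.** We find a polynomial of controlled degree that vanishes where $\operatorname{val}$ does, and then count cells.

*Critical values.* Let $P(y,z)$ be a real polynomial of degree at most $d$, with $z\in\mathbb R^j$. There is a nonzero real polynomial $R$ of degree at most $d^{j+1}$ such that

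$$R(y,P(y,z))=0\quad\text{whenever }\nabla_zP(y,z)=0.\tag{1.2}$$

To see this, define the degree of a complex affine variety as the sum of the degrees of its components. We use three standard facts [7]:

- A variety defined by $j+1$ equations of degree at most $d$ has degree at most $d^{j+1}$.
- Passing to the closure of a linear image does not increase the degree.
- A proper subvariety of degree $\delta$ lies in a hypersurface of degree at most $\delta$.

Apply these to $\{(y,z,c):P=c,\ \nabla_zP=0\}$ and its projection to $(y,c)$. The image is not dense, because a complex polynomial has finitely many critical values. The real or the imaginary part of the resulting polynomial satisfies (1.2).

*One extremum.* Say that a continuous function on a Euclidean space has *algebraic degree at most $d$* if a nonzero polynomial of degree at most $d$ vanishes on its graph. Let $u(y,z)$, with $z\in\mathbb R^k$, be such a function, and let $Q(y,z,w)$ be the polynomial. Let $P_T$ be $1-|z|^2$ for the ball and $\prod_i(1-z_i^2)$ for the cube. We claim that $v(y)=\min_{z\in T}u(y,z)$ has algebraic degree at most $(d+\deg P_T)^{k+1}$. The same then holds for the maximum.

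Apply (1.2) to $P=P_TQ$, with $(y,w)$ as parameters, to obtain $R(y,w,c)$. Divide $R$ by the largest possible power of $c$. Then $R(y,w,0)$ is a nonzero polynomial, and $R$ still vanishes at all nonzero critical values.

Fix $y$ with $Q(y,\cdot,\cdot)\not\equiv0$, and let $K=\{(z,w):z\in T,\ w\ge u(y,z)\}$. The polynomial $P$ vanishes on $\partial K$ and is nonzero on a dense subset of $K$. For small $\varepsilon>0$, let $(z_\varepsilon,w_\varepsilon)$ minimize $w$ over $K\cap\{|P|\ge\varepsilon\}$. This point is interior to $K$, and $w_\varepsilon\to v(y)$ as $\varepsilon\to0$.

At nearby points with $w<w_\varepsilon$ we have $|P|<\varepsilon$. Hence $z_\varepsilon$ is a local maximum of $|P(y,\cdot,w_\varepsilon)|$, with value $\varepsilon$. It follows that $R(y,w_\varepsilon,\pm\varepsilon)=0$ for one of the signs, and in the limit $R(y,v(y),0)=0$. The points $y$ considered are dense and $v$ is continuous, so the claim follows.

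*Iteration.* The function $(h,t)\mapsto h(t)$ is a polynomial of degree $d_0=D+1$. Put $d_{j+1}=(3d_j)^{k+1}$. After $j$ extrema, the algebraic degree is at most $d_j$. This follows from the claim, except at the first step for the cube. There the extremum is a critical value on the affine hull of one of the $3^k$ faces, and we multiply the corresponding polynomials (1.2). Finally,

$$\log d_\omega\le(k+1)^\omega\log(9d_0)\le(k+1)^\omega\log(12D).$$

Thus $Q(h,\operatorname{val}(h))\equiv0$ for some nonzero $Q$ of degree at most $d_\omega$. Choose a constant $c$ with $Q(\cdot,c)\not\equiv0$. Then $E(h)=Q(h+c,c)$ is a nonzero polynomial that vanishes whenever $\operatorname{val}(h)=0$.

*Counting.* Suppose that $x_1,\dots,x_n$, with $n\ge p$, are shattered, using parameters $a_S$ for $S\subset\{1,\dots,n\}$. Take $h_0\in\mathcal P$ small and positive on $T^\omega$. Then $\operatorname{val}(h_{x_i,j}(a_S)+h_0)$ is positive if $\operatorname{val}(h_{x_i,j}(a_S))\ge0$, and negative otherwise. For a generic such $h_0$, none of the $nq$ polynomials $a\mapsto E(h_{x_i,j}(a)+h_0)$ vanishes at any $a_S$. By continuity of $\operatorname{val}$, the $a_S$ lie in distinct components of the complement of the zero sets of these polynomials.

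By [13], Theorem 2, the zero sets of $s$ polynomials of degree at most $d$ on $\mathbb R^p$ leave at most $2(2d)^p\sum_{j\le p}2^j\binom sj$ components. For $s\ge p$ this is at most $2(4eds/p)^p$. With $x=n/p$ we obtain $2^x/x\le22\cdot2^\lambda$. The left side increases for $x\ge2$, and at $x=\lambda+\log\lambda+8\le9\lambda$ it exceeds $28\cdot2^\lambda$. $\square$

The lower bound has two parts. Lemmas 1.1 and 1.2 store nearly $N$ real numbers in the first derivatives of $g$, in such a way that a suitable $f$ can test any one of them. Lemmas 1.3 and 1.4 show that about $k^\omega\log D$ independent bits of each number can be tested.

Three ingredients are borrowed. Extracting bits from real parameters is a standard device; see [6]. Using an opposing quantifier to check many steps of an iteration with one copy of a formula is the device of Davenport and Heintz [3]. The array in Lemma 1.2 is due to Gillibert, Lachmann and Müllner ([5], Section 4).

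We view $\operatorname{val}$ as the value of a game in which Min chooses the odd blocks and Max the even blocks, in order and with full information. The value is defined in the same way on any product $T_1\times\dots\times T_\omega$ of nonempty compact sets.

A polynomial $F$ on $(\mathbb R^k)^\omega$ has *stable sign* $\sigma\in\{-1,1\}$ if there are $B,\gamma>0$ with the following property. Whenever every $T_j$ contains the ball of radius $B$ about $0$, and $\rho$ is continuous with $|\rho(z)|\le\gamma(1+|z|^2)$ on $\prod T_j$, the value of $F+\rho$ on $\prod T_j$ has sign $\sigma$.

Let $1\le r\le k$. Write $x$ for the first $r$ coordinates of the first block, and put

$$\ell_a(x)=|a|^2-2a\cdot x,\qquad a\in\mathbb R^r.$$

Call a univariate polynomial $\varphi$, of any degree, *$r$-readable* if the following holds. For every finite $\mathcal A\subset\mathbb R$ containing no zero of $\varphi$, and every $\nu\le r$, there is $F\in\mathcal P$ such that $F+\ell_a$ has stable sign $\operatorname{sgn}\varphi(a_\nu)$ for all $a\in\mathcal A^r$.

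**Lemma 1.1.** *For $1\le r\le k$ there is an integer*

$$M\ge\frac r{r+1}(1-\theta)N,\qquad \theta=\prod_{j=1}^D\Big(1-\frac{k-r+1}{\omega k+j}\Big),\tag{1.3}$$

*with the following property. Let $\mathcal A\subset\mathbb R$ be finite, and let $\mathcal F$ be a finite set of $r$-readable polynomials without zeros in $\mathcal A$. Then there are $f_{i,\varphi}\in\mathcal P$, for $i\le M$ and $\varphi\in\mathcal F$, and $g_a\in\mathcal P$, for $a\in\mathcal A^M$, such that*

$$f_{i,\varphi}\in C_{g_a}\iff\varphi(a_i)>0.$$

**Proof.** We begin with an elementary interpolation statement; see [2] for exact results with general directions. Choose interior points $v_1,\dots,v_A$ of $T^\omega$, and $r$-element sets $I_1,\dots,I_A$ of coordinates of the first block, such that the functionals

$$g\mapsto g(v_\alpha),\qquad g\mapsto\partial_ig(v_\alpha)\qquad(\alpha\le A,\ i\in I_\alpha)\tag{1.4}$$

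are linearly independent on $\mathcal P$. Take $A$ maximal. The common kernel $W$ has dimension $N-(r+1)A$. We show that $\dim W\le\theta N$, so that $M=rA$ satisfies (1.3).

If $W\ne0$, take a basis $w_0,\dots,w_l$ and set $\Phi=(w_1/w_0,\dots,w_l/w_0)$ on the set $U$ of interior points where $w_0\ne0$. Suppose that $r$ of the vectors $\partial_i\Phi(v)$, with $i$ in the first block, were independent at some $v\in U$. Then evaluation at $v$ and these $r$ derivatives would be independent on $W$, contradicting maximality. So $d\Phi$ has rank at most $d=\omega k-k+r-1$ throughout $U$.

Take a point $v$ of maximal rank, and an affine subspace $Y$ through $v$ complementary to $\ker d\Phi(v)$. By the constant rank theorem, every point near $v$ has the same image under $\Phi$ as some point of $Y\cap U$. An element of $W$ that vanishes on $Y$ therefore vanishes near $v$, and is zero. Hence $\dim W\le\binom{d+D}{D}=\theta N$.

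Now write $a\in\mathcal A^M$ as $(a^1,\dots,a^A)$, with $a^\alpha\in\mathcal A^r$. By the independence of (1.4), there are $g'_a,g''_a\in\mathcal P$ such that, for all $\alpha$,

$$g'_a(v_\alpha)=0,\qquad(\partial_ig'_a(v_\alpha))_{i\in I_\alpha}=-2a^\alpha,\qquad g''_a(v_\alpha)=|a^\alpha|^2.$$

For $0<\varepsilon<1$ put $g_a=g'_a+\varepsilon g''_a$.

Define an affine bijection $\Psi_\alpha$ as follows. Multiply the coordinates $x$ by $\varepsilon$ and all other coordinates by $\varepsilon^2$, permute the first block so that $x$ occupies the positions $I_\alpha$, and add $v_\alpha$. Taylor's formula on $T^\omega$ gives

$$|\varepsilon^{-1}g_a(\Psi_\alpha z)-\ell_{a^\alpha}(x)|\le K\varepsilon(1+|z|^2),\qquad z\in\Psi_\alpha^{-1}(T^\omega),\tag{1.5}$$

with $K$ independent of $\varepsilon$. The set $\Psi_\alpha^{-1}(T^\omega)$ is a product of $\omega$ compact sets, each of which contains any given ball once $\varepsilon$ is small.

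For $i=(\alpha,\nu)$ and $\varphi\in\mathcal F$, take $F$ from the definition of readability and put $f_{i,\varphi}=-\varepsilon F\circ\Psi_\alpha^{-1}$. Then

$$(g_a-f_{i,\varphi})\circ\Psi_\alpha=\varepsilon(F+\ell_{a^\alpha}+\rho),$$

with $\rho$ bounded as in (1.5). There are finitely many triples $(i,\varphi,a)$. So for small $\varepsilon$, the sign of $\operatorname{val}(g_a-f_{i,\varphi})$ is that of $\varphi(a_i)$ for all of them. $\square$

Let $\tau_j$ be the Chebyshev polynomial of degree $2^j$, so that $\tau_j(\cos\vartheta)=\cos2^j\vartheta$ and $\tau_i\circ\tau_j=\tau_{i+j}$. For $j\ge1$ we have $\tau_j\ge-1$ on $\mathbb R$, and $\tau_j\ge1$ outside $(-1,1)$.

**Lemma 1.2.** *Suppose that $1$, $x^2-1$, $\tau_1,\dots,\tau_L$ and all their translates $\varphi(\cdot-c)$ are $r$-readable, and let $M$ be as in Lemma 1.1. Then $V(\boxtimes^m\mathcal C)\ge MmL$ for all $m$. Moreover, for $0<\varepsilon<1/2$ and $m\ge m_0(\varepsilon)$,*

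$$V(\boxtimes^m\mathcal C)\ge(1-2\varepsilon)^2Mm(L+\log m).$$

**Proof.** Following [5], say that a $u\times m$ array with entries in $\{0,1\}^l$ has the *extraction property* if, for any words $s_1,\dots,s_u\in\{0,1\}^l$, there are distinct columns $\iota(1),\dots,\iota(u)$ such that the entry at $(j,\iota(j))$ is $s_j$. We show that such an array gives

$$V(\boxtimes^m\mathcal C)\ge Mu(L+l).\tag{1.6}$$

The zeros of $\cos2^j\vartheta$ bisect the intervals into which the zeros of $\cos2\vartheta,\dots,\cos2^{j-1}\vartheta$ divide $(0,\pi/2)$. Hence there is a set $\mathcal A_0\subset(-1,1)$ of $2^L$ points on which $\tau_1,\dots,\tau_L$ take all patterns of nonzero signs. Apply Lemma 1.1 with $\mathcal A=\bigcup_{j=0}^u(\mathcal A_0+3j)$. For each $i\le M$ and $1\le j\le u$, form the following $L+l$ points of $\mathcal P^m$.

- For $1\le n\le L$, take the point all of whose components are $f_{i,\varphi}$, with $\varphi=\tau_n(\cdot-3j)$.
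- For $1\le n\le l$, take the point whose $c$th component is $f_{i,\varphi}$, with $\varphi=(\cdot-3j)^2-1$ if bit $n$ of the entry at $(j,c)$ is $0$, and $\varphi=1$ otherwise.

Every $\varphi$ used for row $j$ is positive outside $[3j-1,3j+1]$.

Prescribe labels for all these points, with $1$ meaning membership. We choose a parameter $a\in\mathcal A^M$ for each of the $m$ factors, treating each coordinate $i$ separately. Let $s_j$ list the labels of the points of the second kind belonging to $(i,j)$, and choose $\iota$ accordingly. In factor $\iota(j)$, let $a_i$ be the element of $\mathcal A_0+3j$ that gives the prescribed labels of the first kind. In the remaining factors, take $a_i\in\mathcal A_0$. Membership of a point belonging to $(i,j)$ is then decided by factor $\iota(j)$ alone, and agrees with its label. This proves (1.6).

Taking $u=m$ and $l=0$ gives the first assertion. For the second, take $u=\lfloor(1-\varepsilon)m\rfloor$, $l=\lfloor(1-\varepsilon)\log m\rfloor$, and independent uniform entries. By Hall's theorem, extraction fails only if, for some $n\ge1$, there are $n$ rows, a word for each, and $n-1$ columns outside which none of these rows contains its word. This has probability at most

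$$\sum_{n\ge1}(m^22^l)^n(1-2^{-l})^{n\varepsilon m}\le\sum_{n\ge1}\big(m^3e^{-\varepsilon m^\varepsilon}\big)^n,$$

which is less than $1$ for large $m$. $\square$

It remains to show that Chebyshev polynomials of very high degree are readable. Put $b=\lfloor D/2\rfloor\ge2$ and $\beta=\lfloor\log b\rfloor\ge1$. An *arena* is a nonempty compact set that is the common real zero set of finitely many polynomials of degree at most $b$. Products of arenas are arenas, and an arena may be padded with zero coordinates.

Call a univariate polynomial $\varphi$ *$(\omega,s)$-verifiable* if, for all $R,\delta>0$, there are arenas $Z_1\subset\mathbb R^s$ and $Z_2,\dots,Z_\omega\subset\mathbb R^{k-1}$, and a polynomial $h$ of degree at most $2b$, such that

$$H(z)=\max_{z^2\in Z_2}\ \min_{z^3\in Z_3}\cdots\ h(z,z^2,\dots,z^\omega)$$

has the two properties below. Here $(\xi,\zeta)$ denotes the first two coordinates of $z\in Z_1$, and $H=h$ if $\omega=1$.

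(a) $H(z)\ge|\zeta-\varphi(\xi)|-\delta$ for all $z\in Z_1$.

(b) For every $\xi\in[-R,R]$ there is $z=(\xi,\varphi(\xi),\dots)\in Z_1$ with $H(z)\le\delta$.

Thus the first player announces an input and an output, and pays for any error in the output.

**Lemma 1.3.** *Let $J,s,c,d$ be positive integers with*

$$d\le b-1,\qquad\binom cd\ge J,\qquad J+\lceil J/\beta\rceil+2\le s,\qquad s+c+2\le k.\tag{1.7}$$

*Then, for every $\omega\ge1$ and $0\le n\le\beta J^\omega$, the polynomial $\tau_n$ and its translates are $(\omega,s)$-verifiable.*

**Proof.** Translates are handled by shifting $\xi$ and enlarging $R$. For $\tau_n$ we use induction on $\omega$.

If $n\le\beta j$, the relation $y=\tau_n(x)$ can be expressed by a chain of $j$ equations $w_i=\tau_{n_i}(w_{i-1})$, with $w_0=x$, $w_j=y$ and $0\le n_i\le\beta$. These equations have degree at most $b$ and use $j$ variables besides $x$. For $\omega=1$, take such a chain of length $J$ from $\xi$ to $\zeta$, add the equation $\xi^2+u^2=R^2$ in a new variable $u$, and let $h=0$.

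Assume the result for $\omega$, and let $n\le\beta J^{\omega+1}$. Write $n=Jn'+n_0$ with $0\le n_0<J$. Then $\psi=\tau_{n'}$ is $(\omega,s)$-verifiable, and $\tau_n=\psi^{\circ J}\circ\tau_{n_0}$. Fix $R$ and $\delta$.

The new first arena $Z_0$ has input $x$ and output $y_J$. It is defined by a chain of length $\lceil J/\beta\rceil$ expressing $y_0=\tau_{n_0}(x)$, together with

$$x^2+y_0^2+y_1^2+\dots+y_J^2+u^2=R'^2.$$

By (1.7) it uses at most $s$ coordinates. Call a point of $Z_0$ *correct* if $y_j=\psi(y_{j-1})$ for all $1\le j\le J$. Choose $R'$ so large that every $x\in[-R,R]$ extends to a correct point. The identity

$$y_J-\psi^{\circ J}(y_0)=\sum_{j=1}^J\big[\psi^{\circ(J-j)}(y_j)-\psi^{\circ(J-j)}(\psi(y_{j-1}))\big]$$

gives a constant $K>0$ such that, on $Z_0$,

$$|y_J-\tau_n(x)|\le K\max_j|y_j-\psi(y_{j-1})|.\tag{1.8}$$

Let $Z_1,\dots,Z_\omega$, $h$ and $H$ verify $\psi$ with parameters $R'$ and $\delta'=\delta/(2K)$.

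The second player selects one step to challenge. Let $S$ be the arena of vectors $\mu\in\{0,1\}^c$ with exactly $d$ ones. Fix a surjection $I\mapsto j(I)$ from the $d$-subsets of $\{1,\dots,c\}$ onto $\{1,\dots,J\}$, and put

$$Y^-=\sum_Iy_{j(I)-1}\prod_{i\in I}\mu_i,\qquad Y^+=\sum_Iy_{j(I)}\prod_{i\in I}\mu_i.$$

These polynomials have degree at most $b$. As $\mu$ runs through $S$, the pair $(Y^-,Y^+)$ runs through the pairs $(y_{j-1},y_j)$.

Use the arenas $Z_0$, $Z_1\times S\times\{-1,1\}$, $Z_2,\dots,Z_\omega$, in this order. The second of them needs $s+c+1\le k-1$ coordinates. Write its points as $(z,\mu,\sigma)$, with $z=(\xi,\zeta,\dots)$, and take the payoff

$$\tilde h=K\big[\sigma(Y^+-\zeta)-K'(\xi-Y^-)^2-h\big],$$

which has degree at most $2b$. The players have exchanged roles on $Z_2,\dots,Z_\omega$, and $h$ has changed sign. The resulting function on $Z_0$ is therefore

$$\tilde H=K\max_{j\le J,\ z\in Z_1}\big[\,|y_j-\zeta|-K'(\xi-y_{j-1})^2-H(z)\big].$$

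Apply (b) for $\psi$ at $\xi=y_{j-1}$. This gives $\tilde H\ge K\max_j|y_j-\psi(y_{j-1})|-K\delta'$, which with (1.8) is (a) for $\tau_n$.

Let $K''$ be a Lipschitz constant for $\psi$ on an interval containing $[-R',R']$ and all values of $\xi$ on $Z_1$. At a correct point, (a) for $\psi$ bounds the expression in brackets by

$$K''|\xi-y_{j-1}|-K'(\xi-y_{j-1})^2+\delta'\le K''^2/(4K')+\delta'.$$

For large $K'$ this gives $\tilde H\le\delta$, which is (b). $\square$

**Lemma 1.4.** *(i) A polynomial of degree at most $D$ that is bounded below on $\mathbb R$ is $r$-readable for every $r\le k$.*

*(ii) An $(\omega,s)$-verifiable polynomial is $r$-readable if $r+s+2\le k$.*

**Proof.** Fix $\varphi$, $\mathcal A$ and $\nu$. Since $\mathcal A^r$ is finite, the constants below can be chosen for all $a$ at once.

(i) Let $F=\sum_j(-1)^{j-1}|z^j|^2+\eta\varphi(x_\nu)$, with $\eta>0$. Write $z'$ for the coordinates of Min other than $x$, and $z''$ for those of Max. Then

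$$F+\ell_a=|x-a|^2+\eta\varphi(x_\nu)+|z'|^2-|z''|^2.$$

If $\varphi(a_\nu)<0$, Min plays $x=a$ and $z'=0$. The payoff is then at most $-c(1+|z|^2)$ for some $c>0$. If $\varphi(a_\nu)>0$, Max plays $z''=0$. Since $\varphi$ is positive near $a_\nu$ and bounded below, for small $\eta$ the payoff is at least $c(1+|z|^2)$ for some $c>0$. In both cases the sign is stable.

(ii) Take $R>\max_{\mathcal A}|\cdot|$ and $0<\delta<\min_{\mathcal A}|\varphi|$, with corresponding $Z_j$, $h$ and $H$. Replace $Z_1$ by $\{(x,u):|x|^2+u^2=rR^2\}\times Z_1$, which fits in $\mathbb R^{k-1}$. Put

$$G=|x|^2+(\xi-x_\nu)^2+\eta(\zeta+h),\qquad G_a=G+\ell_a.$$

The value of $G_a$ on the arenas is

$$v_a=\min\big[\,|x-a|^2+(\xi-x_\nu)^2+\eta(\zeta+H)\big].$$

If $\varphi(a_\nu)<0$, then (b) gives $v_a\le\eta(\varphi(a_\nu)+\delta)<0$. If $\varphi(a_\nu)>0$, then (a) bounds the bracket below by $\frac12(\xi-a_\nu)^2+\eta(\varphi(\xi)-\delta)$. As $\xi$ is bounded, $v_a>0$ for small $\eta$. Fix such an $\eta$, and let $\varepsilon=\frac13\min_a|v_a|$.

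We now replace the arenas by penalties. Choose $B$ so that all arenas lie in the ball of radius $B$, and use the last coordinate of each block to lift them to the sphere of radius $B$ in $\mathbb R^k$. This does not change $v_a$. Denote the lifted arenas again by $Z_j$. Let $\pi_j$ be the sum of the squares of the equations of $Z_j$ and of the term

$$(|z^j|^2-B^2)^2(1+|z^j|^2)^{b-2},$$

the latter not being squared again. Then $\pi_j$ is nonnegative, has degree $2b$ and zero set $Z_j$, and grows like $|z^j|^{2b}$.

Put $\Pi(z)=\sum_j\pi_j(z^j)$, and let $\hat z^j$ be a point of $Z_j$ nearest to $z^j$. There are $K,\gamma>0$ such that, for all $z$ and $a$,

$$|G_a(z)-G_a(\hat z)|\le\varepsilon+K\Pi(z),\qquad\gamma(1+|z|^2)\le\varepsilon+\Pi(z).\tag{1.9}$$

Indeed, on a small neighbourhood of $\prod Z_j$ these follow from uniform continuity and boundedness. Outside it, $\Pi\ge c(1+|z|^{2b})$ for some $c>0$.

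Let $F=G+(K+1)\sum_j(-1)^{j-1}\pi_j$, which lies in $\mathcal P$. Consider the payoff $F+\ell_a+\rho$ on $\prod T_j$, as in the definition of stable sign. At each odd $j$, let Min choose the point of $Z_j$ that is optimal in the arena game after $\hat z^1,\dots,\hat z^{j-1}$. Then $G_a(\hat z)\le v_a$, and the penalties of Min vanish. By (1.9) the payoff is

$$G_a(z)-(K+1)\Pi(z)+\rho(z)\le v_a+2\varepsilon.$$

In the same way Max secures at least $v_a-2\varepsilon$. So $F+\ell_a$ has stable sign $\operatorname{sgn}v_a=\operatorname{sgn}\varphi(a_\nu)$. $\square$

**Proof of Theorem 1.1.** Both upper bounds follow from Proposition 1.1 with $p=mN$, $q=m$ and $\kappa=1$. For the lower bounds we use Lemma 1.2. The constant $1$ and the translates of $x^2-1$ are readable by Lemma 1.4(i).

(i) Take $r=1$. The first factor of $\theta$ is at most $1-1/(\omega+1)$, so $M\ge N/(2\omega+2)$.

If $k\ge16$, then (1.7) and $r+s+2\le k$ hold with $d=1$, $J=c=\lfloor k/4\rfloor$ and $s=2J+2$. Lemmas 1.3 and 1.4(ii) then allow $L=\beta J^\omega$. If $k<16$, Lemma 1.4(i) allows $L=\beta$. Since $\beta\ge\frac13\log D$, in both cases

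$$L\ge\tfrac13(k/16)^\omega\log D.$$

Apply the second bound of Lemma 1.2 with $\varepsilon=1/4$ if $m\ge m_0(1/4)$, and the first bound otherwise.

(ii) For large $k$ and $D\ge6$, take

$$r=\lfloor\sqrt k\rfloor,\quad d=2,\quad c=\lceil2\sqrt k\rceil,\quad s=k-c-2,\quad J=\Big\lfloor\frac{(s-3)\beta}{\beta+1}\Big\rfloor.$$

Again (1.7) and $r+s+2\le k$ hold. So we may take $L=\beta J^\omega=(1-o(1))k^\omega\log D$. Furthermore,

$$\theta\le\Big(1-\frac{k-r+1}{(\omega+1)k}\Big)^{\min(k,D)}\to0,$$

so $M\ge(1-o(1))N$.

Fix $\varepsilon$. For $m<m_0(\varepsilon)$, the first bound of Lemma 1.2 is at least $(1-o(1))mN\Lambda$. For all other $m$, the second is at least $(1-2\varepsilon)^2(1-o(1))mN\Lambda$, uniformly in $m$. Since $\varepsilon$ is arbitrary, the result follows. $\square$

**Proof of Corollary 1.1.** The inequality $\|f-g\|_\infty\le R$ is the conjunction of $\operatorname{val}(R\pm(g-f))\ge0$. So Proposition 1.1 applies with $p=N+1$, $q=2$ and $\kappa=1$. Conversely, given finitely many $f$ and $g$, for large $R$ we have $f\le g$ on $T$ exactly when $\|f-(g-R)\|_\infty\le R$. Hence $V(\mathcal B)\ge V(\mathcal C)$. $\square$

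We close with two examples. The first compares Theorem 1.1 with (1.1), and the second treats prediction regions of the type used in [10].

**Example 1.1.** Fix $\omega$. Even with the true value of $V(\mathcal C)$ inserted, (1.1) exceeds $V(\boxtimes^m\mathcal C)$ by a factor of order

$$\min\{\log2m,\ k^\omega\log D\}.$$

For these classes, the cost of the extrema and the cost of combining $m$ sets are added, whereas (1.1) multiplies them. In particular, the logarithm in (1.1) can be replaced by a constant for all $m\le D^{k^\omega}$. By Proposition 1.1, the improved upper bound also holds for $m$-fold unions and intersections.

**Example 1.2.** Let $\mathcal T_J$ be the space of trigonometric polynomials of degree at most $J\ge9$, with or without a constant term. Consider the studentized bands

$$\Big\{f\in\mathcal T_J:\ \max_\vartheta\frac{|f(\vartheta)-\mu(\vartheta)|}{\sqrt{v(\vartheta)}}\le1\Big\},$$

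where $\mu\in\mathcal T_J$ and $v$ is a positive trigonometric polynomial of degree at most $2J$. Their VC dimension is of order $J\log J$, although they have at most $6J+2$ parameters.

For the upper bound, substitute $\vartheta=2\arctan t$ and $\vartheta=\pi+2\arctan t$, with $|t|\le1$, in $v-(f-\mu)^2\ge0$, and clear denominators. Proposition 1.1 applies with $\omega=k=1$, $D=4J$ and $q=\kappa=2$.

For the lower bound, take $\omega=k=1$ and $D=\lfloor(J-1)/2\rfloor$. Choose $V(\mathcal C)$ shattered polynomials $f$, and finitely many $g$ that shatter them. Add one constant to all of them to make them positive on $[-1,1]$. Put

$$\tilde f(\vartheta)=f(\cos\vartheta)\cos((D+1)\vartheta),$$

and define $\tilde g$ likewise. These functions have degree at most $J$ and no constant term, and $f\le g$ on $[-1,1]$ exactly when $\tilde f^2\le\tilde g^2$ everywhere. For small $\delta>0$, the bands with $\mu=0$ and $v=\tilde g^2+\delta$ therefore shatter the $\tilde f$. Now apply Theorem 1.1(i).

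We have not determined the leading constant when $k$ or $D$ stays bounded, as happens in Example 1.2. Our results also do not cover degrees below four, the analytic families of [11], or the families of [8] that are definable only in structures other than the real field.
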